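# Crossings of random curves, the functional Glivenko–Cantelli theorem and the infimal depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gijbels and Nagy (2015) gave sufficient conditions under which the marginal empirical distribution functions of independent continuous random curves on $[0,1]$ converge uniformly in time and level. From this they deduced consistency of the infimal depth. We give a necessary and sufficient condition, which involves only the way independent curves cross one another. The same condition characterizes uniform consistency of the infimal depth based on the univariate halfspace depth. For models defined by crossings of two independent curves, we determine the minimax uniform error up to universal constants, for every sample size. We also find exactly which of these models guarantee a uniform central limit theorem. The marginal distributions may have atoms throughout.

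*AMS subject classifications:* 62G20, 62G05, 60F17

*Keywords:* Crossing number, Functional data, Glivenko–Cantelli theorem, Infimal depth, Minimax rate, Uniform consistency

## 1. Introduction: consistency of the infimal depth

A depth for functional data ranks curves by their centrality with respect to a probability distribution. The infimal depth, one of the $\Phi$-depths of Mosler and Polyakova [9], judges a curve by the time at which it is least central. Its sample version therefore depends on estimating all marginal distribution functions at once.

Gijbels and Nagy [5] studied consistency of this and two other non-integrated depths. Their key result [5, Theorem 4] is a functional Glivenko–Cantelli theorem, which gives sufficient conditions for this simultaneous estimation to succeed.

Kuelbs et al. [6] proved a central limit theorem for the same empirical process, assuming that the oscillations of pointwise ranks are controlled by a Gaussian metric. They also showed that it fails for Brownian motion started at zero. Bartl and Mendelson [2] obtained uniform Dvoretzky–Kiefer–Wolfowitz inequalities under regularity assumptions that include bounded marginal densities.

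For abstract classes of sets, the Glivenko–Cantelli property was characterized by Vapnik and Chervonenkis [14] through random entropy, and by Talagrand [11] through shattering. See van Handel [13] for the universal property. These criteria apply here, but they are not phrased in terms of the paths.

We describe both consistency and its rate by a single feature of the paths, namely how independent curves change order. Section 2 fixes the notation. In Section 3 we show that the uniform error of the infimal depth and that of the marginal distribution functions agree within a factor of two.

The main result, Theorem 2 in Section 4, bounds the limiting error from both sides in terms of a crossing index. The functional Glivenko–Cantelli theorem holds if and only if this index vanishes. Being necessary, this condition contains every sufficient one, including those of [5]. We also give a simple local sufficient condition that allows atoms.

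In Section 5 we find the minimax rates over models defined by crossings of two curves. For example, if two independent curves cross at most $K\ge2$ times on average, the minimax error is of order $\min\{1,\sqrt{(\log K)/n}\}$, with no other assumption. Section 6 discusses the scope of the results. The main result is proved in the Appendix.

## 2. Preliminaries and notations

Let $\mathcal C=\mathcal C([0,1])$ carry the uniform norm, and let $P$ be a Borel probability measure on $\mathcal C$. Unless stated otherwise, $X,X',X_1,X_1',X_2,\dots$ are independent with law $P$. The empirical measure of $X_1,\dots,X_n$ is $P_n$. The marginal distribution functions of $P$ and $P_n$ at time $t$ are $F_t$ and $F_{n,t}$. The infimal depth is
$$
ID(x;P)=\inf_{t\in[0,1]}\min\{F_t(x(t)),\,1-F_t(x(t)-)\},\qquad x\in\mathcal C .
$$

We call $H_{t,v}=\{x:x(t)\le v\}$ a *half-space at time $t$*, and put
$$
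\Delta(P,Q)=\sup_{t\in[0,1],\,v\in\mathbb R}|P(H_{t,v})-Q(H_{t,v})|,\qquad \Delta_n=\Delta(P_n,P).
$$
Let $\Delta_n^+=\sup_{t,v}(F_{n,t}(v)-F_t(v))$, and let $\Delta_n^-$ be the same quantity for the reflected curves $-X_i$. Then $\Delta_n=\max(\Delta_n^+,\Delta_n^-)$.

These suprema may be restricted to rational $(t,v)$. Indeed, $v$ can be approached from above by levels $v'$ that are not atoms of either marginal at $t$, and both distribution functions are jointly continuous at $(t,v')$. Suprema over $x\in\mathcal C$ are integrated with outer expectation.

Let $W_n=\sup_{H\in\mathcal G}(P_n-P)(H)$ for a countable nonempty family $\mathcal G$ of Borel sets. The variables $\Delta_n$ and $\Delta_n^\pm$ are of this form. The sequence $n\,\mathrm EW_n$ is nonnegative and subadditive, and McDiarmid's inequality [8] gives
$$
\Pr\{\pm(W_n-\mathrm EW_n)>u\}\le e^{-2nu^2},\qquad u>0. \tag{1}
$$
Hence $W_n$ converges almost surely and in mean to a constant. We write $\delta(P)=\lim_n\Delta_n$.

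Two curves $x,y$ *cross on* $T\subset[0,1]$ if $x-y$ takes both a strictly positive and a strictly negative value on $T$. Touching does not count. More generally, let $R_m(T)$ be the set of $m$-tuples of pairs $(x_i,y_i)$ for which there exist $s,t\in T$ with
$$
x_i(s)<y_i(s)\quad\text{and}\quad x_i(t)>y_i(t)\qquad\text{for all } i\le m .
$$
This set is open, and it does not change when $T$ is replaced by its closure. Put
$$
\kappa_m(T)=\Pr\{((X_i,X_i'))_{i\le m}\in R_m(T)\}.
$$
Thus $\kappa_1(T)$ is the probability that $X$ and $X'$ cross on $T$.

**Definition 1.** The *crossing index* of $P$ is $\rho(P)=\inf_{m\ge1}\rho_m(P)$, where
$$
\rho_m(P)=\inf_{\mathcal T}\max_{T\in\mathcal T}\kappa_m(T)^{1/m}
$$
and $\mathcal T$ runs over the finite covers of $[0,1]$ by arbitrary subsets.

The *crossing number* $N$ is the supremum of all $k$ such that $X-X'$ has strictly alternating signs at some $t_0<\dots<t_k$. We set $N=0$ if the curves do not cross. All crossing quantities are invariant under the reflection $x\mapsto-x$.

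## 3. Infimal depth and marginal distribution functions

Uniform convergence of the marginals clearly implies uniform convergence of the depth. The converse holds as well, although the depth retains only an infimum over time.

**Theorem 1.** *For all Borel probability measures $P,Q$ on $\mathcal C$,*
$$
\tfrac12\Delta(P,Q)\le\sup_{x\in\mathcal C}|ID(x;P)-ID(x;Q)|\le\Delta(P,Q).
$$

**Proof.** The upper bound follows from the definition of $ID$.

Let $0<\gamma<\Delta(P,Q)$. After exchanging $P$ and $Q$ if necessary, there is $(t,v)$ such that $a=P(H_{t,v})$ and $b=Q(H_{t,v})$ satisfy $a-b>\gamma$.

We may assume that $a+b\le1$. Otherwise, for $v'$ slightly larger than $v$, the $Q$-mass of $\{x:x(t)\ge v'\}$ exceeds its $P$-mass by more than $\gamma$, and the two masses sum to less than one. We then reflect all curves and exchange the measures.

Let $\beta=\min(a,1/2)$ and $0<\alpha<\beta$. With $F_s^{-1}(u)=\inf\{w:F_s(w)\ge u\}$, define
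$$
x(s)=\frac1{\beta-\alpha}\int_\alpha^\beta F_s^{-1}(u)\,du .
$$
If $s_k\to s$, then $X(s_k)\to X(s)$, so $F_{s_k}^{-1}\to F_s^{-1}$ almost everywhere. These quantiles are uniformly bounded on $[\alpha,\beta]$, since $|X(s)|\le\|X\|$. Hence $x\in\mathcal C$.

From $F_s^{-1}(\alpha)\le x(s)\le F_s^{-1}(\beta)$ we get $F_s(x(s))\ge\alpha$ and $F_s(x(s)-)\le1/2$ for every $s$. Thus $ID(x;P)\ge\alpha$. Also $x(t)\le v$, so $ID(x;Q)\le b$. Letting $\alpha\uparrow\beta$, we see that the supremum is at least $\beta-b\ge(a-b)/2>\gamma/2$. $\square$

## 4. A necessary and sufficient condition

### 4.1. The functional Glivenko–Cantelli theorem

**Theorem 2.** *For every Borel probability measure $P$ on $\mathcal C$,*
$$
\bigl(\rho(P)/125\bigr)^2\le\delta(P)\le\sqrt{\rho(P)}. \tag{2}
$$
*In particular, for independent sampling the following are equivalent:*

1. $\rho(P)=0$;
2. $\sup_{t,v}|F_{n,t}(v)-F_t(v)|\to0$ *almost surely;*
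3. $\sup_{x\in\mathcal C}|ID(x;P_n)-ID(x;P)|\to0$ *almost surely.*

The inequalities (2) are proved in the Appendix. The equivalences follow from them and Theorem 1.

**Example 1 (Wiener measure).** In any finite cover of $[0,1]$, some set $T$ contains a sequence of positive times $t_k\downarrow0$. The events $\{X_i(t_k)<X_i'(t_k)\text{ for all }i\le m\}$ have probability $2^{-m}$. They therefore occur infinitely often with positive probability, and hence almost surely by Blumenthal's zero–one law. The same is true with the inequalities reversed. So $\kappa_m(T)=1$ and $\rho(P)=1$, in line with the known behavior of this law [6].

**Example 2 (independent bumps).** This is a functional form of the classical example of independent events, cf. [4]. Let $\varphi_k\ge0$ be nonzero continuous functions with disjoint supports and $\|\varphi_k\|\to0$. Let $X=\sum_k\zeta_k\varphi_k$, where the $\zeta_k$ are independent Bernoulli variables with means $p_k\le1/2$. Then
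$$
\rho_m(P)=0\ \text{ if }\sum_kp_k^m<\infty,\qquad \rho_m(P)=1\ \text{ otherwise}.
$$

For the first claim, cover $[0,1]$ by the sets $\{\varphi_k>0\}$, $k\le K$, and the remainder. There is no crossing on the former sets, and $\kappa_m\le\sum_{k>K}p_k^m$ on the remainder.

For the second claim, every finite cover has a member $T$ that meets $\{\varphi_k>0\}$ for a set of indices along which $\sum p_k^m(1-p_k)^m=\infty$. The Borel–Cantelli lemma gives $\kappa_m(T)=1$.

Consequently, no fixed $m$ suffices in Theorem 2.

The upper bound in (2) is attained at every value. Take $p_k=1/(2+\log k)$, and mix this law, with weight $a$, with the point mass at the constant $-1$. The mixture has $\rho=a^2$. For each $n$, almost surely, there are infinitely many $k$ for which all sampled curves from the first component have $\zeta_k=1$. Since $p_k\to0$, we get $\delta\ge a$, and so $\delta=\sqrt\rho$.

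### 4.2. Conditions involving two curves

The case $m=1$ is often enough, and it gives additional information. An *$\varepsilon$-bracket* is a pair of Borel sets $L\subset B$ with $P(B\setminus L)\le\varepsilon$. It covers the sets $H$ with $L\subset H\subset B$.

**Lemma 1.** *If $0<\varepsilon\le1$ and $\kappa_1(T)\le\varepsilon^2$, then the half-spaces at times in $T$ are covered by at most $\lceil1/\varepsilon\rceil$ brackets of size $9\varepsilon$.*

**Proof.** Divide these half-spaces into at most $\lceil1/\varepsilon\rceil$ groups, within which the masses differ by at most $\varepsilon$. Fix a member $G$ of a group, and let $H$ be any member of the same group.

Every pair in $(H\setminus G)\times(G\setminus H)$ crosses on $T$. Hence one of $P(H\setminus G)$ and $P(G\setminus H)$ is at most $\varepsilon$, and both are at most $2\varepsilon$.

Write $y\preceq x$ if $y\le x$ on $T$. This is a closed relation, so the sets
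$$
W=\{x\notin G:P\{y\notin G:y\preceq x\}\le2\varepsilon\},\qquad
W'=\{x\in G:P\{y\in G:x\preceq y\}\le2\varepsilon\}
$$
are Borel. If $x\in H$ and $y\preceq x$, then $y\in H$. It follows that $H\setminus G\subset W$ and $G\setminus H\subset W'$. Thus the pair $G\setminus W'\subset G\cup W$ covers the whole group.

Two curves that do not cross on $T$ are comparable under $\preceq$. By Fubini's theorem,
$$
P(W)^2\le\varepsilon^2+2\int_WP\{y\in W:y\preceq x\}\,dP(x)\le\varepsilon^2+4\varepsilon P(W).
$$
So $P(W)\le(2+\sqrt5)\varepsilon$. The same argument applies to $W'$, and $2(2+\sqrt5)<9$. $\square$

Consider the following two conditions on a law.

**(A)** For each fixed $t$, almost surely there is $h>0$ such that $X$ and $X'$ cross neither on $[t-h,t]\cap[0,1]$ nor on $[t,t+h]\cap[0,1]$.

**(B)** The law is concentrated on a finite-dimensional subspace of $\mathcal C$.

The null set in (A) may depend on $t$. So (A) holds if all marginals are atomless, because then $X(t)\ne X'(t)$ almost surely. It also holds in the following cases, where the marginals may have atoms.

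- The crossing number $N$ is almost surely finite. This includes every law on splines with finitely many, arbitrarily placed, random knots.
- The paths are $k$ times continuously differentiable, and for each $t$ the vector of derivatives of orders $0,\dots,k$ at $t$ has no atom. This follows from Taylor's formula.

**Theorem 3.** *Each of (A) and (B) implies $\rho_1=0$. If $P$ is a countable mixture of laws with $\rho_1=0$, then statements 2 and 3 of Theorem 2 hold for every stationary ergodic sequence with marginal law $P$.*

We credit to [5] the cases of atomless marginals, finite-dimensional laws and their mixtures under independent sampling. For Vapnik–Chervonenkis classes under ergodic sampling, see Adams and Nobel [1].

**Proof.** Under (A), the crossing probabilities of both one-sided neighborhoods of $t$ tend to zero as $h\downarrow0$. Compactness of $[0,1]$ gives $\rho_1=0$.

For (B) we prove the following claim by induction on $\dim V$. For a finite measure $\nu$ on a finite-dimensional space $V$ and $\varepsilon>0$, the dual $V^*$ is covered by finitely many sets $S$ with
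$$
\nu\{z:\ell(z)<0<\ell'(z)\text{ for some }\ell,\ell'\in S\}\le\varepsilon .
$$
Dimension zero is trivial. In general, it suffices to cover the unit sphere of $V^*$, and by compactness to cover a neighborhood of each of its points $\ell_0$. For a small enough neighborhood, the points $z\notin\ker\ell_0$ contribute at most $\varepsilon/2$. Split this neighborhood according to the restrictions of its elements to $\ker\ell_0$, using the induction hypothesis with $\varepsilon/2$. This proves the claim. Applying it to the law of $X-X'$ and the evaluation functionals gives $\rho_1=0$.

For a mixture, retain finitely many components of total weight at least $1-\varepsilon$. Lemma 1 gives finitely many $9\varepsilon$-brackets for each of them. For a given half-space, choose one covering bracket per retained component, and take the union of the lower sets and the intersection of the upper sets. This produces finitely many $10\varepsilon$-brackets for $P$ that cover all half-spaces. The ergodic theorem, applied to their endpoints, gives $\limsup_n\Delta_n\le10\varepsilon$ almost surely. Theorem 1 completes the proof. $\square$

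## 5. Rates of convergence

Let $d=(d_j)_{j\ge1}$ be a nondecreasing sequence of positive integers. We consider two models.

- $\mathcal M(d)$ consists of the laws for which, for every $j$, the interval $[0,1]$ is covered by at most $2^{d_j}$ sets $T$ with $\kappa_1(T)\le4^{-j}$.
- $\mathcal N(d)$ consists of the laws with $\Pr\{N>2^{d_j}\}\le4^{-j}$ for every $j$.

Every law with $\rho_1=0$ lies in some $\mathcal M(d)$. Every law with $N<\infty$ almost surely lies in some $\mathcal N(d)$. Put
$$
r_n(d)=\sum_{j\ge1}\min\Bigl\{2^{-j},\sqrt{2^{-j}d_j/n}\Bigr\}.
$$
This tends to zero as $n\to\infty$, and its first term shows that $n^{-1/2}\le2r_n(d)$.

**Theorem 4.** *There is a universal constant $c$ such that the following hold for all $d$ and $n$, under independent sampling.*

*(i) If $P\in\mathcal M(d)\cup\mathcal N(d)$, then*
$$
\mathrm E\Delta_n\le c\,r_n(d),\qquad \Pr\{\Delta_n>c\,r_n(d)+u\}\le e^{-2nu^2}\quad(u>0).
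$$
*The same bounds hold for the uniform error of the sample infimal depth.*

*(ii) Every estimator $\widehat D_n$ of the depth satisfies*
$$
\sup_{P\in\mathcal M(d)\cap\mathcal N(d)}\mathrm E\sup_{x\in\mathcal C}|\widehat D_n(x)-ID(x;P)|\ge r_n(d)/256 .
$$
*The same bound holds for estimators of $(t,v)\mapsto F_t(v)$ in the uniform norm.*

**Theorem 5.** *If $\sum_j\sqrt{2^{-j}d_j}<\infty$, then for every $P\in\mathcal M(d)\cup\mathcal N(d)$ the process $\sqrt n(F_{n,t}(v)-F_t(v))$ converges weakly in $\ell^\infty([0,1]\times\mathbb R)$ to a tight Gaussian process. If the series diverges, there is $P\in\mathcal M(d)\cap\mathcal N(d)$ for which $\sqrt n\,\Delta_n\to\infty$ in probability.*

Both proofs use the following inequality, valid for $c_i\ge0$ and $0<\lambda\le\infty$:
$$
\sum_{j\ge1}\min\Bigl\{\lambda2^{-j},\sqrt{2^{-j}(c_1+\dots+c_j)}\Bigr\}\le4\sum_{i\ge1}\min\Bigl\{\lambda2^{-i},\sqrt{2^{-i}c_i}\Bigr\}. \tag{3}
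$$
Indeed, the $j$th term on the left is at most $\sum_{i\le j}2^{-(j-i)/2}\min\{\lambda2^{-i},\sqrt{2^{-i}c_i}\}$, and $\sum_{l\ge0}2^{-l/2}<4$.

**Proof of Theorem 4.**

*Step 1: the upper bound for $\mathcal M(d)$.* We combine Lemma 1 with the usual chaining over brackets. For each $j\ge1$, the half-spaces are covered by at most $2^{j+d_j}$ brackets of size $9\cdot2^{-j}$. Given a half-space $H$, choose a covering bracket at each level. Let $B_j(H)$ be the intersection of the first $j$ upper sets, with $B_0(H)=\mathcal C$.

The sets $A_j(H)=B_{j-1}(H)\setminus B_j(H)$ have mass at most $18\cdot2^{-j}$. As $H$ varies, there are at most $\exp(h_j)$ of them, where $h_j=\sum_{i\le j}(i+d_i)$. For every $J\ge0$,
$$
(P_n-P)(H)\le9\cdot2^{-J}+(P_n-P)(B_J(H))=9\cdot2^{-J}+\sum_{j=1}^J(P-P_n)(A_j(H)).
$$
For a Borel set $A$ and $\theta\ge0$,
$$
\mathrm E\exp\{\theta n(P-P_n)(A)\}\le\exp\{nP(A)(e^{-\theta}-1+\theta)\}\le\exp\{nP(A)\theta^2/2\}.
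$$
Bounding a maximum of exponentials by their sum, using Jensen's inequality and optimizing over $\theta$, we get
$$
\mathrm E\max_H(P-P_n)(A_j(H))\le6\sqrt{2^{-j}h_j/n}.
$$
Apply (3) with $\lambda=\infty$ and $c_i=(i+d_i)\mathbf 1\{i\le J\}$. This gives
$$
\mathrm E\Delta_n^+\le9\cdot2^{-J}+\frac{24}{\sqrt n}\sum_{i\le J}2^{-i/2}\bigl(\sqrt i+\sqrt{d_i}\bigr).
$$
Let $J$ be the largest $j$ with $2^jd_j\le n$, or zero if there is none. Then
$$
r_n(d)=2^{-J}+\sum_{i\le J}\sqrt{2^{-i}d_i/n}.
$$
Since $n^{-1/2}\le2r_n(d)$, the expectation $\mathrm E\Delta_n^+$ is at most a universal multiple of $r_n(d)$. Reflection gives the same bound for $\Delta_n^-$. Now use (1) and Theorem 1.

*Step 2: the upper bound for $\mathcal N(d)$.* Fix $j$, and put $K=2^{d_{j+1}}$ and $\eta=4^{-j-1}$. Let $N_t$ be the crossing number of the curves restricted to $[0,t]$, and let
$$
V(t)=\mathrm E[N_t\mathbf 1\{N\le K\}].
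$$
This function is nondecreasing, with values in $[0,K]$. If $N\le K$ and the curves cross on $[a,b]$, then $N_b\ge N_a+1$. Hence
$$
\kappa_1([a,b])\le V(b)-V(a)+\eta .
$$
The intervals $\{t:i\eta\le V(t)<(i+1)\eta\}$, $0\le i\le K/\eta$, cover $[0,1]$. Exhausting each by compact subintervals shows that it has $\kappa_1\le2\eta\le4^{-j}$. Therefore
$$
\mathcal N(d)\subset\mathcal M(d'),\qquad d_j'=d_{j+1}+2j+3. \tag{4}
$$
Moreover, $r_n(d')\le2r_n(d)+n^{-1/2}\sum_j\sqrt{2^{-j}(2j+3)}$. Step 1 now gives (i).

*Step 3: a family of laws in both models.* Put $d_0=0$ and $k_j=d_j-d_{j-1}$. For each index $i$ with $d_{j-1}<i\le d_j$ for some $j$, define
$$
w_i=2^{-j}/k_j,\qquad f_i(t)=\sin(2^i\pi t)\prod_{l=1}^{i-1}|\sin(2^l\pi t)| .
$$
For $a=(a_i)$ with $|a_i|\le1$, let $P^a$ give mass $w_i(1\pm a_i)/2$ to $\pm f_i$. Give the remaining mass to the constant $2$, which crosses none of these curves.

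If $i\le l$, then $|f_l|\le|f_i|$. So at each time, the difference between one of $\pm f_i$ and one of $\pm f_l$ is zero or has the sign of the former. Such a pair does not cross on any dyadic interval of length $2^{-i}$, and its crossing number is less than $2^i$.

Thus a crossing on a dyadic interval of length $2^{-d_j}$ requires both indices to exceed $d_j$, and so does the event $N>2^{d_j}$. Since $\sum_{i>d_j}w_i\le2^{-j}$, we have $P^a\in\mathcal M(d)\cap\mathcal N(d)$.

Let $Q,Q'$ be any probability measures carried by these curves, and put $b_i=(Q-Q')\{f_i\}-(Q-Q')\{-f_i\}$. For $t$ not a dyadic rational,
$$
(Q-Q')(H_{t,0})=\text{const}-\tfrac12\sum_ib_i\operatorname{sign}f_i(t).
$$
The functions $\operatorname{sign}f_i$ are the Rademacher functions, so every finite sign pattern occurs. As $\sum_i|b_i|<\infty$, we obtain
$$
\Delta(Q,Q')\ge\tfrac12\sum_i|b_i|. \tag{5}
$$

*Step 4: the lower bound.* We use Assouad's method [12, Chapter 2]. Fix a finite $L\le\sup_jd_j$, and put $\gamma_i=\frac14\min\{1,(nw_i)^{-1/2}\}$. For $\theta\in\{-1,1\}^L$, let $Q_\theta=P^a$, where $a_i=\theta_i\gamma_i$ for $i\le L$ and $a_i=0$ otherwise. By (5),
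$$
\Delta(Q_\theta,Q_{\theta'})\ge\sum_{i\le L}w_i\gamma_i\mathbf 1\{\theta_i\ne\theta_i'\}.
$$
If $\theta$ and $\theta'$ differ only at $i$, the Hellinger affinity of the two laws is
$$
1-w_i+w_i\sqrt{1-\gamma_i^2}\ge1-\frac1{16n}.
$$
Their $n$-fold products thus have affinity at least $15/16$, and total variation distance at most $\sqrt{1-(15/16)^2}<1/2$. Under the uniform prior on $\theta$, every estimator of $\theta_i$ therefore errs with probability at least $1/4$.

Given $\widehat D_n$, choose $\hat\theta$ so that $ID(\cdot;Q_{\hat\theta})$ is closest to it in the uniform norm. By the triangle inequality and Theorem 1, the error of $\widehat D_n$ under $Q_\theta$ is at least $\frac14\Delta(Q_{\hat\theta},Q_\theta)$. So its maximal risk is at least $\frac1{16}\sum_{i\le L}w_i\gamma_i$. Taking the supremum over $L$ gives the lower bound
$$
\frac1{64}\sum_j\min\Bigl\{2^{-j},\sqrt{2^{-j}k_j/n}\Bigr\}\ge\frac{r_n(d)}{256},
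$$
where we used (3) with $\lambda=1$ and $c_i=k_i/n$. The argument for distribution functions is the same, without Theorem 1. $\square$

**Proof of Theorem 5.** Ossiander's theorem [10] states that a class is $P$-Donsker if the square root of the logarithm of its $L^2(P)$ bracketing numbers is integrable at zero. For $P\in\mathcal M(d)$, Lemma 1 gives at most $2^{j+d_j}$ brackets of $L^2(P)$ size $3\cdot2^{-j/2}$. Convergence of the series therefore suffices. The case of $\mathcal N(d)$ follows from (4).

Suppose that the series diverges, and take $P=P^0$ from Step 3. The variables $\mathbf 1\{X=f_i\}-\mathbf 1\{X=-f_i\}$ are centered and uncorrelated, with variances $w_i$. By (5), for every finite $L$,
$$
\sqrt n\,\Delta_n\ge\tfrac12\sum_{i\le L}\sqrt n\,|P_n\{f_i\}-P_n\{-f_i\}| .
$$
The right side converges in law to $\frac12\sum_{i\le L}\sqrt{w_i}\,|g_i|$, with independent standard normal $g_i$. By (3), $\sum_i\sqrt{w_i}=\sum_j\sqrt{2^{-j}k_j}=\infty$. Hence $\sum_i\sqrt{w_i}|g_i|=\infty$ almost surely, and letting $L\to\infty$ proves the claim. $\square$

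The last argument follows the one used by Durst and Dudley [4] for all subsets of a countable space.

**Example 3 (bounded mean crossing number).** Let $K\ge2$. By Markov's inequality, the model $\{P:\mathrm EN\le K\}$ is contained in $\mathcal N(d)$ with $d_j=\lceil\log_2K\rceil+2j$. It contains $\mathcal N(d)$ with $d_j\equiv\lfloor\log_2K\rfloor$. Its minimax error is therefore of order $\min\{1,\sqrt{(\log K)/n}\}$, uniformly in $K$ and $n$.

**Example 4 (heavy tails).** Let $\alpha>0$ and $d_j=\lceil4^{j/\alpha}\rceil$. This corresponds to a tail bound of order $u^{-\alpha}$ for $\log N$. Summing the series for $r_n(d)$ gives, with constants depending on $\alpha$,
$$
r_n(d)\asymp\begin{cases}n^{-1/2},&\alpha>2,\\ n^{-1/2}\log n,&\alpha=2,\\ n^{-\alpha/(\alpha+2)},&\alpha<2.\end{cases}
$$
By Markov's inequality and Theorem 5, the uniform central limit theorem holds whenever $\mathrm E\log^\alpha(1+N)<\infty$ for some $\alpha>2$. The moment of order two does not suffice. For $d_j=\lceil2^j/j\rceil$ it is finite throughout $\mathcal N(d)$, because $\sum_j4^{-j}d_{j+1}^2<\infty$, while the series in Theorem 5 diverges.

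## 6. Discussion

Theorems 2 and 3 locate the source of inconsistency. It requires a fixed time near which, with positive probability, two independent curves change order infinitely often. The marginal at that time must have an atom, but atoms without such oscillation are harmless. The index $\rho$ decides whether the oscillation is strong enough to destroy consistency.

The upper bound in (2) is attained, by Example 2. We do not claim that the constant or the exponent in the lower bound is optimal. The rates in Theorem 4 are exact in the worst case over each model, and an individual law may converge faster. Our results do not address the band and half-region depths, which are also treated in [5].

## Appendix. Proof of Theorem 2

Measuring an event involving many independent observations by a root of its probability is an idea from Talagrand's theory of stable classes [11]. The randomized ranks in A.2 are the distributional transform, which was used for this empirical process in [6].

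### A.1. The upper bound

Fix $m$, a finite cover $\mathcal T$ of $[0,1]$, and $\eta>0$. Divide the half-spaces with rational $(t,v)$ into finitely many nonempty groups, so that within each group the times belong to one $T\in\mathcal T$ and the masses differ by at most $\eta$.

Fix a group $\mathcal G$, with its set $T$. Let $w$ be the constant limit of $W_n=\sup_{H\in\mathcal G}(P_n-P)(H)$. We claim that
$$
w\le\kappa_m(T)^{1/(2m)}+2\eta. \tag{6}
$$
We may assume $w>2\eta$.

Enumerate $\mathcal G$, and let $G_n$ be its first member with $(P_n-P)(G_n)>W_n-1/n$. Define $G_n'$ in the same way from the empirical measure $P_n'$ of $X_1',\dots,X_n'$. Since $G_n'$ is independent of $P_n$, Chebyshev's inequality gives $(P_n-P)(G_n')\to0$ in probability. Hence, with probability tending to one,
$$
P_n(G_n\setminus G_n')\ge P_n(G_n)-P_n(G_n')\ge w-2\eta .
$$
Symmetrically, $P_n'(G_n'\setminus G_n)\ge w-2\eta$ with probability tending to one.

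Write $G_n=H_{s,v}$ and $G_n'=H_{t,v'}$. For all $x\in G_n\setminus G_n'$ and $y\in G_n'\setminus G_n$,
$$
x(s)\le v<y(s),\qquad y(t)\le v'<x(t).
$$
All these pairs change order between the same two times. So, with probability tending to one,
$$
(P_n\otimes P_n')^{\otimes m}(R_m(T))\ge(w-2\eta)^{2m}.
$$
The left side is an average over $n^{2m}$ choices of indices. A fraction at most $m^2/n$ of them repeats an index within one of the two samples. Its expectation is thus at most $\kappa_m(T)+m^2/n$. Letting $n\to\infty$ proves (6).

Take the maximum over the groups, let $\eta\downarrow0$, and take the infimum over $\mathcal T$ and $m$. This gives $\lim_n\Delta_n^+\le\sqrt{\rho(P)}$. Reflection gives the same bound for $\Delta_n^-$.

### A.2. The lower bound

All times in this part are rational.

*Step 1: randomized ranks.* Let $\mu$ be the product of $P$ and the uniform law on $[0,1]$. Define
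$$
U_t(x,u)=(1-u)F_t(x(t)-)+uF_t(x(t)).
$$
Each $U_t$ is uniformly distributed on $[0,1]$ under $\mu$, and
$$
x(t)<y(t)\quad\Longrightarrow\quad U_t(x,u)\le U_t(y,u')\ \text{ for all }u,u'\in[0,1]. \tag{7}
$$
Attach independent uniform variables to $X_i$ and $X_i'$. This gives independent $\xi_i$ and $\xi_i'$ with law $\mu$. Let $\mu_n$ be the empirical measure of $\xi_1,\dots,\xi_n$, and put
$$
S_n=\sup_{s,t}\Bigl|\int|U_s-U_t|\,d(\mu_n-\mu)\Bigr|.
$$
We show that
$$
\limsup_n\mathrm ES_n\le32\,\delta(P). \tag{8}
$$

For a class $\mathcal F$, write $\mathcal R_n(\mathcal F)=\mathrm E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(\xi_i)|$, with independent symmetric signs $\sigma_i$. We use the following standard symmetrization and contraction inequalities [7, Lemma 6.3, Theorems 4.4 and 4.12].

- The expected uniform deviation of $\mu_n$ from $\mu$ over $\mathcal F$ is at most $2\mathcal R_n(\mathcal F)$.
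- For a $[0,1]$-valued class, $\mathcal R_n(\mathcal F)$ is at most twice that expected deviation plus $n^{-1/2}$.
- Given the sample, multiplying the $i$th summand by a number in $[-1,1]$ that does not depend on $f$ does not increase the expected supremum.
- Replacing every $f$ by $|f|$ increases $\mathcal R_n$ by a factor of at most two.

The indicators of the sets $\{x(t)\ge v\}$ and $\{x(t)>v\}$ therefore have $\mathcal R_n\le a_n$, where $a_n=2\mathrm E\Delta_n+n^{-1/2}$. The functions
$$
F_t(x(t))=\int\mathbf 1\{x(t)\ge v\}\,dF_t(v),\qquad F_t(x(t)-)=\int\mathbf 1\{x(t)>v\}\,dF_t(v)
$$
are averages of these indicators, so they obey the same bound. It follows that $\mathcal R_n$ is at most $2a_n$ for $\{U_t\}$, at most $4a_n$ for $\{U_s-U_t\}$, and at most $8a_n$ for $\{|U_s-U_t|\}$. Thus $\mathrm ES_n\le16a_n$, which proves (8).

*Step 2: choice of the cover.* Fix $b>32\delta(P)$, and choose $m$ with $\mathrm ES_m<b$. Take one realization of the sample with $S_m<b$. Partition the rational times into finitely many nonempty sets $T$, on each of which every coordinate of $(U_t(\xi_i))_{i\le m}\in[0,1]^m$ varies by at most $b-S_m$. Then
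$$
\int|U_s-U_t|\,d\mu\le b\qquad\text{for }s,t\in T .
$$
We now keep this partition fixed and let the sample be random again. For each of its sets $T$,
$$
\mathrm E\sup_{s,t\in T}\int|U_s-U_t|\,d\mu_m\le b+\mathrm ES_m\le2b. \tag{9}
$$

*Step 3: few pairs change order together.* Fix $T$ and $t_0\in T$. Let
$$
Z=\max_{s,t\in T}\#\{i\le m:X_i(s)<X_i'(s),\ X_i(t)>X_i'(t)\},
$$
so that $\kappa_m(T)=\Pr\{Z=m\}$. Put $g_{s,t}=|U_s-U_{t_0}|+|U_t-U_{t_0}|$. If the index $i$ is counted for $(s,t)$, then (7), applied at both times, gives
$$
|U_{t_0}(\xi_i)-U_{t_0}(\xi_i')|\le g_{s,t}(\xi_i)+g_{s,t}(\xi_i').
$$
Hence, for every $\lambda>0$,
$$
Z\le\sum_{i\le m}\mathbf 1\{|U_{t_0}(\xi_i)-U_{t_0}(\xi_i')|\le\lambda\}+\frac1\lambda\sup_{s,t\in T}\sum_{i\le m}\bigl(g_{s,t}(\xi_i)+g_{s,t}(\xi_i')\bigr).
$$
The ranks at $t_0$ are independent and uniform, so (9) yields $\mathrm EZ/m\le2\lambda+8b/\lambda$. With $\lambda=2\sqrt b$ we obtain $\mathrm EZ\le qm$, where $q=8\sqrt b$.

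*Step 4: from the mean to the probability.* Let $Z^{(i)}$ be the same maximum with the $i$th pair deleted. Then $0\le Z-Z^{(i)}\le1$. Fix a maximizing $(s,t)$. Deleting a pair that is not counted for $(s,t)$ leaves the maximum unchanged, so $\sum_i(Z-Z^{(i)})\le Z$.

Boucheron et al. [3] proved that a nonnegative function of independent variables with these two properties satisfies
$$
\log\mathrm Ee^{\theta Z}\le(e^\theta-1)\mathrm EZ,\qquad\theta\ge0 .
$$
If $q<1$, Markov's inequality with $\theta=\log(1/q)$ gives
$$
\kappa_m(T)=\Pr\{Z=m\}\le(eq)^m .
$$
For $q\ge1$ this bound is trivial.

The closures of the sets $T$ cover $[0,1]$ and have the same values of $\kappa_m$. Therefore $\rho(P)\le8e\sqrt b$. Letting $b\downarrow32\delta(P)$, we conclude that
$$
\rho(P)\le8e\sqrt{32\,\delta(P)}\le125\sqrt{\delta(P)}.\qquad\square
$$
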